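# On the Complexity Measures and Exact Mimicry Rates of Multinomial Processing Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum description length complexity of multinomial processing tree (MPT) models obeys three laws for a single pass through the tree. It respects nesting. It vanishes for a single distribution and is not raised by combining categories. It adds when one tree is attached to every category of another, with shared or with separate parameters. We determine all real-valued measures that obey these laws on MPT models with parameters in the closed unit interval. They are exactly the mixtures of the Rényi capacities $C_\alpha$, $0\le\alpha\le\infty$. No formula or continuity is assumed. Up to scale, the normalized maximum likelihood complexity is the only such measure that is monotone in a model's best fits.

The same capacities decide when one model can mimic another without error. Let copies of a model $\mathcal A$ with separate parameters be stacked in layers, with a root of fixed probabilities and a vanishing fraction of free binary layers. The number of independent copies of $\mathcal B$ that can be reproduced per layer is asymptotically $\inf_\alpha C_\alpha(\mathcal A)/C_\alpha(\mathcal B)$. Finally, for identified models in large samples, every measure obeying the laws agrees with the Fisher information approximation, up to scale and a possibly infinite constant per parameter.

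## Introduction

A comparison of quantitative models needs an account of their complexity, because a flexible model can fit data for the wrong reasons. Several accounts are in use. One counts parameters. Another, based on minimum description length (MDL), adds up a model's best fits over all possible data (Rissanen, 1996, 2001). A third asks how well one model can mimic another (Wagenmakers, Ratcliff, Gomez & Iverson, 2004). This raises two questions. How much freedom is there in the choice of a complexity measure? And if one model is more complex than another, does it follow in any sense that it can reproduce the other?

Multinomial processing tree (MPT) models (Batchelder & Riefer, 1999) are a good setting for these questions, because new models are built from old ones by a few operations. A researcher who has a tree for source monitoring may constrain its parameters or pool two responses. She may also append a tree for confidence ratings to each response, with rating parameters that are common to the responses or specific to them. Wu, Myung and Batchelder (2010) showed how MDL complexity behaves under such operations, and concluded that it depends on functional form as well as on the number of parameters.

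We prove a converse to their propositions. A measure $C$ obeys their laws of nesting, combining and attaching (Definition 1 below) if and only if

$$C(\mathcal A)=\int_{[0,\infty]}C_\alpha(\mathcal A)\,d\mu(\alpha)$$

for a finite measure $\mu$ (Proposition 4). Here $C_\alpha$ is the Rényi capacity of order $\alpha$. Order 1 gives Shannon's capacity, and order $\infty$ gives the complexity term of normalized maximum likelihood (NML).

We then show that these capacities are the only asymptotic obstacles to mimicry. With a fixed random root and a vanishing fraction of free layers, a tree built from layers of $\mathcal A$ can exactly reproduce independent copies of $\mathcal B$ at the rate

$$\inf_{\alpha}\frac{C_\alpha(\mathcal A)}{C_\alpha(\mathcal B)}$$

per layer, and at no higher rate (Proposition 6). This holds for every pair of MPT models, identified or not.

The closest earlier work is in information theory, where a model corresponds to a channel and separate parameters correspond to feedback. Rényi capacities are classical (Sibson, 1969; Csiszár, 1995; van Erven & Harremoës, 2014; Nakiboğlu, 2019). Gao, Kannan, Oh and Viswanath (2016) and Issa, Wagner and Kamath (2020) discussed axioms satisfied by the orders 1 and $\infty$. Complete descriptions by mixtures are known for divergences between two distributions (Mu, Pomatto, Strack & Tamuz, 2021), for statistics of a random variable (Mu, Pomatto, Strack & Tamuz, 2024), and for conditional entropies (Rubboli, Haapasalo & Tomamichel, 2026). We use the second of these as a tool.

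Two extreme cases of the mimicry rate are known for finite channels. Shannon (1956) found the rate at which a noisy channel with feedback yields an exactly noiseless one. Cubitt, Leung, Matthews and Winter (2011) found the rate at which a noiseless channel exactly simulates a noisy one. For two noisy channels, Haddadpour, Yassaee, Beigi, Gohari and Aref (2017) used Rényi capacities to obtain necessary conditions. To our knowledge, neither the sufficiency of these conditions in the present setting nor the classification of measures has been published.

The next section defines the operations on trees, the three laws and the capacities. The section after it proves the classification in three stages and derives the mimicry rate from it. We then turn to large samples, and close with a summary. Three lemmas are proved in the Appendix.

## BMPT Models and Complexity Measures

### *Operations on BMPT Models*

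A binary MPT (BMPT) model is specified by a finite full binary tree. Each nonterminal node carries a parameter or a fixed number, which is the probability of its upper branch, and each leaf carries a category. Parameters and categories may be repeated. We let the parameters range independently over $[0,1]$, and we allow one-leaf trees and categories of probability zero.

By a *model* we mean the resulting set of distributions on the categories, up to relabeling of the categories. This set is compact and connected. We write $[k]=\{1,\dots,k\}$.

Every single distribution $\{q\}$ is a model. So is the set $\Delta_k$ of all distributions on $k$ categories (Wu et al., 2010, Proposition 2). So is every polytope of distributions, since one can choose a vertex with a tree for $\Delta_k$ and continue with fixed numbers.

If $\mathcal A$ is a model and $f$ is a function on its categories, the set $f\mathcal A$ of image distributions is the model obtained by combining categories. Attaching a model $\mathcal B$ to every category of $\mathcal A$ gives

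$$\mathcal A\otimes\mathcal B=\{a(y)b(z):a\in\mathcal A,\ b\in\mathcal B\}$$

if the copies of $\mathcal B$ share their parameters, and

$$\mathcal A\circ\mathcal B=\{a(y)b_y(z):a\in\mathcal A,\ b_y\in\mathcal B\text{ for each }y\}$$

if each category has its own. We use the same notation for arbitrary sets of distributions. Both products are associative, $\mathcal A\otimes\mathcal B\subseteq\mathcal A\circ\mathcal B$, and $\Delta_k\circ\Delta_l=\Delta_{kl}$. If $\mathcal A$ and $\mathcal B$ are convex, so is $\mathcal A\circ\mathcal B$.

A sample of size $N$ from $\mathcal A$ is one observation from the model $\mathcal A^{(N)}=\{a^{\otimes N}:a\in\mathcal A\}$, which is the layered tree in Proposition 8 of Wu et al. (2010). It therefore suffices to define complexity for a single pass through a tree. Note that $\mathcal A^{(N)}$ differs from $\mathcal A^{\otimes N}$, in which each factor has its own parameters.

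### *Admissible Measures and Mimicry*

The NML complexity for a single pass is $C_{\rm NML}(\mathcal A)=\ln\sum_y\max_{a\in\mathcal A}a(y)$. The following properties of it are contained in the discussion of nested models and in Propositions 3, 6 and 7 of Wu et al. (2010).

**Definition 1** (admissible measure). *A real-valued function $C$ on models is admissible if the following hold.*

*(A1) $C(\mathcal A)\le C(\mathcal B)$ whenever $\mathcal A\subseteq\mathcal B$.*

*(A2) $C(f\mathcal A)\le C(\mathcal A)$ for every $f$, and $C(\{q\})=0$ for every distribution $q$.*

*(A3) $C(\mathcal A\otimes\mathcal B)=C(\mathcal A\circ\mathcal B)=C(\mathcal A)+C(\mathcal B)$.*

The two products are treated alike in (A3) because a single pass visits only one copy of $\mathcal B$. The cost of the extra parameters appears in repeated sampling, as Proposition 7 will show.

**Definition 2** (mimicry). *A set of distributions $\mathcal B$ mimics a set $\mathcal A$, written $\mathcal A\preceq\mathcal B$, if $\mathcal A\subseteq f(\{q\}\circ\mathcal B)$ for some distribution $q$ on a finite set and some function $f$.*

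Thus a root with fixed probabilities draws $\omega\sim q$, a member $b_\omega$ of $\mathcal B$ generates $z$, and the response is $f_\omega(z)$. The members $b_\omega$ may depend on the distribution to be reproduced, but $q$ and $f$ may not. This is the inclusion order of Shannon (1958), stated for sets of distributions. Lemma 1 in the Appendix lists its elementary rules, which we use freely. In particular, every admissible measure is monotone under $\preceq$.

### *Rényi Capacities*

For a distribution $p$, a nonnegative vector $q$ and $\alpha\in[0,\infty]$, let $M_\alpha(p,q)$ be the power mean of order $1-\alpha$ of $q(y)/p(y)$ when $y\sim p$. It is the arithmetic mean at $\alpha=0$, the geometric mean at $\alpha=1$ and the minimum at $\alpha=\infty$. When $q$ is a distribution, $-\ln M_\alpha(p,q)$ is the Rényi divergence.

**Definition 3** (Rényi capacity). *For a nonempty set $\mathcal A$ of distributions,*

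$$C_\alpha(\mathcal A)=-\ln\max_q\inf_{p\in\mathcal A}M_\alpha(p,q),$$

*where $q$ ranges over all distributions on the categories.*

One family of models will serve as a scale. Let $\ell$ be a random index with finitely many values and probabilities $w_\ell>0$, and let $k=k_\ell$ be a positive integer depending on it. The *lottery model* $\mathcal L(k)$ consists of all distributions of $(\ell,v)$, $v\in[k_\ell]$, under which $\ell$ has law $w$. Its tree selects a saturated model of random size.

For a bounded random variable $Z$, put

$$K_r(Z)=\frac1r\ln Ee^{rZ}.$$

This extends continuously to $r\in[-\infty,\infty]$, giving the minimum, mean and maximum of $Z$ at $r=-\infty,0,\infty$. It is strictly increasing in $r$ unless $Z$ is constant. We associate with each order $\alpha$ the number $r(\alpha)=1-1/\alpha\in[-\infty,1]$.

The next proposition collects standard facts, with a proof that covers the extreme orders.

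**Proposition 1.** *The function $C_\alpha$ is admissible and nondecreasing in $\alpha$, and $C_\infty=C_{\rm NML}$. Moreover:*

*(a) If $\mathcal D$ is obtained by attaching a model $\mathcal B_y$, with its own parameters, to each category $y$ of $\mathcal A$, then $C_\alpha(\mathcal D)\le C_\alpha(\mathcal A)+\max_yC_\alpha(\mathcal B_y)$.*

*(b) For sets on the same categories, $e^{C_\alpha(\mathcal A\cup\mathcal B)}\le e^{C_\alpha(\mathcal A)}+e^{C_\alpha(\mathcal B)}$.*

*(c) $C_\alpha(\mathcal L(k))=K_{r(\alpha)}(\ln k)$.*

*Proof.* Power means increase with their order, which gives monotonicity in $\alpha$. For $\alpha=\infty$ the best $q$ is proportional to $\max_pp(y)$, so $C_\infty=C_{\rm NML}$.

Since $1-\alpha\le1$, the function $M=M_\alpha$ is nondecreasing, positively homogeneous and superadditive in $q$. Also $M(p,q)\le\sum_yq(y)$, with equality at $q=p$. Power means can be computed in stages: for $p(y,z)=a(y)b_y(z)$,

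$$M(p,q)=M\big(a,\ y\mapsto M(b_y,q(y,\cdot))\big).\tag{1}$$

Property (A1) and $C_\alpha(\{p\})=0$ are immediate. Applying (1) to the law of $f(y)$, followed by the conditional law of $y$, gives $M(p,q)\le M(fp,fq)$. This proves (A2). Taking $q(y,z)=q(y)q_y(z)$ in (1), with optimal factors, proves (a).

For (A3) it remains to bound $C_\alpha(\mathcal A\otimes\mathcal B)$ from below. Let $q$ have second marginal $q'$, and fix $b\in\mathcal B$. By (1), homogeneity and superadditivity,

$$\inf_{a\in\mathcal A}M(a\otimes b,q)\le e^{-C_\alpha(\mathcal A)}\sum_yM(b,q(y,\cdot))\le e^{-C_\alpha(\mathcal A)}M(b,q').$$

Now take the infimum over $b$.

For (b), mix the two optimal $q$'s with weights proportional to $e^{C_\alpha(\mathcal A)}$ and $e^{C_\alpha(\mathcal B)}$.

For (c), note that $\inf_{b\in\Delta_k}M(b,q)=\min_vq(v)$. By (1), the best $q$ is therefore uniform within each block $\ell$. For $0<\alpha<\infty$, Hölder's inequality (Jensen's at $\alpha=1$) shows that the best block masses are proportional to $w_\ell k_\ell^{r(\alpha)}$, which gives (c). At $\alpha=0$ and $\alpha=\infty$ the maxima are $1/\min k$ and $1/Ek$. ∎

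## Theoretical Investigation of Admissible Measures

We write $\le_1$ for first-order stochastic dominance. Two published results will be used.

**(F1)** Let $\Phi$ be a real function of the laws of bounded random variables. Suppose that it is monotone under $\le_1$, additive over independent sums, and satisfies $\Phi(c)=c$ for constants. Then $\Phi(Z)=\int K_r(Z)\,d\nu(r)$ for a unique Borel probability measure $\nu$ on $[-\infty,\infty]$ (Mu et al., 2024, Theorem 1).

**(F2)** If $Y$ and $Y'$ take finitely many values and $K_r(Y')<K_r(Y)$ for all $r\in[-\infty,\infty]$, then $Y'+U\le_1Y+U$ for some bounded $U$ independent of both (Aubrun & Nechita, 2009; Mu et al., 2024).

### *Complexity of Lottery Models*

Let $C$ be admissible. The sequence $C(\Delta_k)$ is nondecreasing and satisfies $C(\Delta_{kl})=C(\Delta_k)+C(\Delta_l)$. Comparing powers of $k$ with powers of 2 gives $C(\Delta_k)=\kappa\ln k$ for some $\kappa\ge0$. A model with $J$ categories has $0\le C(\mathcal A)\le\kappa\ln J$, so $\kappa=0$ only for the zero measure. We call $C$ *normalized* if $\kappa=1$.

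**Proposition 2.** *For each normalized admissible $C$ there is a unique Borel probability measure $\mu$ on $[0,\infty]$ such that, with $\Phi(Z)=\int K_{r(\alpha)}(Z)\,d\mu(\alpha)$,*

$$C(\mathcal L(k))=\Phi(\ln k)\quad\text{for every lottery model.}$$

*Furthermore, let $\mathcal A$ be a convex model and let $p_1,\dots,p_m\in\mathcal A$, with repetitions allowed. Suppose the categories are divided into blocks, and block $\ell$ has the same probability $w_\ell$ under every $p_u$. Suppose each category of block $\ell$ has positive probability for at most $d_\ell$ of the indices $u$, where $d_\ell$ is a positive integer. Then, with $\ell\sim w$,*

$$C(\mathcal A)\ge\Phi\big(\ln(m/d_\ell)\big).\tag{2}$$

*Proof.* Write $G(k)=C(\mathcal L(k))$.

*Monotonicity.* We first show that

$$k\le_1k'\quad\text{implies}\quad\mathcal L(k)\preceq\mathcal L(k').\tag{3}$$

Couple the indices $\ell$ and $\ell'$ so that $k_\ell\le k'_{\ell'}$. Let the root draw, independently for each value of $\ell'$, an index $\omega_{\ell'}$ from the conditional law of $\ell$ given $\ell'$. To reproduce the distribution $w_\ell b_\ell(v)$, use $b_{\omega_{\ell'}}$ in block $\ell'$ and report $(\omega_{\ell'},v)$. This proves (3).

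Hence $G$ is monotone and depends only on the law of $k$. Since $\mathcal L(k)\circ\Delta_T=\mathcal L(Tk)$, we have $G(Tk)=G(k)+\ln T$. For finitely valued $Z$ with $e^Z$ rational, we may thus define

$$\Phi(Z)=G(Te^Z)-\ln T,$$

where $T$ is any common denominator. The integral form of $\Phi$ will be derived last.

*Proof of (2).* The idea is that of Shannon's (1956) feedback codes. Let $T$ be a common multiple of the $d_\ell$. Take $\lambda\in\Delta_m$ and a member $w_\ell b_\ell(v)$ of $\mathcal L(T/d_\ell)$. Draw $u\sim\lambda$, then $y\sim p_u$, and then $v\sim b_\ell$, where $\ell$ is the block of $y$. Let $i\in[d_\ell]$ be the rank of $u$ among the indices that give $y$ positive probability.

Given $y$, the pair $z=(i,v)$ ranges over a set of size $T$. The law of $y$ lies in $\mathcal A$ by convexity, so the law of $(y,z)$ lies in $\mathcal A\circ\Delta_T$. The triple $(u,\ell,v)$ is a fixed function of $(y,z)$, and its law is $\lambda_uw_\ell b_\ell(v)$. Therefore

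$$\Delta_m\otimes\mathcal L(T/d_\ell)\preceq\mathcal A\circ\Delta_T.$$

By (A3), $\ln m+G(T/d_\ell)\le C(\mathcal A)+\ln T$, which is (2).

*Additivity.* Let $k$ and $k'$ be independent. The inclusion $\mathcal L(k)\otimes\mathcal L(k')\subseteq\mathcal L(kk')$ gives $G(k)+G(k')\le G(kk')$. For the reverse inequality, let $T$ be a common multiple of all values of $k$ and $k'$. Apply (2) to $\mathcal L(k)\circ\mathcal L(k')$ and the $T^2$ laws of

$$(\ell,\ u\bmod k_\ell,\ \ell',\ u'\bmod k'_{\ell'}),\qquad u,u'\in[T].$$

The blocks are the pairs $(\ell,\ell')$, and $d=T^2/(kk')$. Thus $G(k)+G(k')\ge G(kk')$.

*Representation.* The function $\Phi$ is monotone and commutes with adding logarithms of rationals, so it is 1-Lipschitz in the supremum norm. Rounding down to multiples of $\ln(1+1/n)$ and letting $n\to\infty$ extends it to all bounded random variables. The extension satisfies the hypotheses of (F1), which supplies a unique $\nu$.

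It remains to show that $\nu$ has no mass above 1. Let $k$ equal $m$ with probability $1/m$, and 1 otherwise. The model $\Delta_2$ mimics the $m$ vertices of $\mathcal L(k)$: the root draws $\omega$ uniformly from $[m]$, and for vertex $u$ the binary response says whether $\omega=u$. By convexity, $\mathcal L(k)\preceq\Delta_2$. Now $K_r(\ln k)\ge0$ for all $r$, and $K_r(\ln k)\ge(1-1/r)\ln m$ for $r>1$. Hence

$$\ln m\int_{(1,\infty]}(1-1/r)\,d\nu(r)\le\ln2$$

for every $m$, so $\nu((1,\infty])=0$. Let $\mu$ correspond to $\nu$ under $r=r(\alpha)$. ∎

### *Complexity of Polytopes*

The central step is to show that the values on lottery models determine all other values. A high power of a polytope splits into polynomially many pieces, each close to a lottery model. The difficulty is that different orders $\alpha$ favor different pieces. We overcome it by placing an auxiliary lottery in front, whose outcome selects a piece in a way that is nearly optimal for all orders at once (Lemma 2). The complexity of the auxiliary lottery then cancels.

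**Proposition 3.** *Let $C$ and $\mu$ be as in Proposition 2. For every polytope $\mathcal P$,*

$$C(\mathcal P)=\int C_\alpha(\mathcal P)\,d\mu(\alpha).$$

*Proof.* Let $\mathcal P$ have vertices $p_1,\dots,p_s$ and $J$ categories. For $x\in[s]^n$ put $p_x=p_{x_1}\otimes\dots\otimes p_{x_n}$.

The *type* of a sequence is its vector of counts. Let $\mathsf T_\pi$ be the set of sequences $x$ of type $\pi$. For a joint type $\tau$ of pairs $(x,y)$ with first marginal $\pi$, let $\mathsf E_\tau$ be the set of such pairs and let $\mathsf T'_\tau$ be the set of their second members. There are at most $t=(n+1)^{sJ}$ joint types. Put

$$z_\tau=\ln\frac{|\mathsf T_\pi|\,|\mathsf T'_\tau|}{|\mathsf E_\tau|}\ge0.$$

Permutations of the $n$ positions act transitively on $\mathsf E_\tau$ and preserve $p_x(y)$. This has three consequences.

- Each $x\in\mathsf T_\pi$ is paired in $\mathsf E_\tau$ with a set $\mathsf N_\tau(x)$ of size $e^{-z_\tau}|\mathsf T'_\tau|$. Each $y\in\mathsf T'_\tau$ is paired with $e^{-z_\tau}|\mathsf T_\pi|$ sequences $x$.
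- When $y\sim p_x$, the probability $w_\tau$ that $(x,y)$ has joint type $\tau$ is the same for all $x\in\mathsf T_\pi$.
- Given $\tau$, the sequence $y$ is uniform on $\mathsf N_\tau(x)$.

Let $Z_\pi$ take the value $z_\tau$ with probability $w_\tau$, and put $\Psi_n(\alpha)=\max_\pi K_{r(\alpha)}(Z_\pi)$. We claim that

$$\Big|nC(\mathcal P)-\int\Psi_n\,d\mu\Big|\le\delta_n,\qquad\delta_n=\ln t+\ln(2+n\ln s).\tag{4}$$

*Lower bound.* Fix $\varepsilon>0$. Lemma 2(a) gives a random positive integer $k=k_\ell$ and a choice of types $\pi(\ell)$ such that

$$\Phi(\ln k+Z_{\pi(\ell)})\ge\Phi(\ln k)+\int\Psi_n\,d\mu-\varepsilon.$$

The convex model $\mathcal L(k)\circ\mathcal P^{\circ n}\circ\Delta_t$ has complexity $\Phi(\ln k)+nC(\mathcal P)+\ln t$. Let $T$ be a common multiple of all $k_\ell$ and all $|\mathsf T_\pi|$. For $u,u'\in[T]$, define a member of this model in three stages.

1. Draw $\ell$ and report $(\ell,\ u\bmod k_\ell)$.
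2. Let $x$ be element number $u'\bmod|\mathsf T_{\pi(\ell)}|$ of $\mathsf T_{\pi(\ell)}$, and report $y\sim p_x$.
3. Report the joint type $\tau$ of $(x,y)$.

Take the pairs $(\ell,\tau)$ as blocks. Their probabilities do not depend on $(u,u')$. A category in block $(\ell,\tau)$ is possible for at most $T^2/(k_\ell e^{z_\tau})$ pairs $(u,u')$. By (2), the complexity of the model is at least $\Phi(\ln k+Z_{\pi(\ell)})$. Cancelling $\Phi(\ln k)$ and letting $\varepsilon\to0$ gives $nC(\mathcal P)+\ln t\ge\int\Psi_n\,d\mu$.

*Upper bound.* We simulate type by type, as in the reverse Shannon theorem (Bennett, Shor, Smolin & Thapliyal, 2002). Put $s_\tau=\lceil e^{z_\tau}(1+n\ln s)\rceil$. A list of $s_\tau$ independent uniform elements of $\mathsf T'_\tau$ misses some $\mathsf N_\tau(x)$ with probability at most $s^n\exp(-s_\tau e^{-z_\tau})<1$. We may therefore fix a list $(y_{\tau,v})_{v\in[s_\tau]}$ that meets every $\mathsf N_\tau(x)$.

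Let $k_\pi$ take the value $s_\tau$ with probability $w_\tau$. We show that $\mathcal L(k_\pi)$ mimics $\mathcal F_\pi=\{p_x:x\in\mathsf T_\pi\}$. The root draws a uniform permutation $\sigma$ of the positions. To reproduce $p_x$, choose $v$ in block $\tau$ uniformly among the indices with $\sigma y_{\tau,v}\in\mathsf N_\tau(x)$, and report $\sigma y_{\tau,v}$. Such indices exist because the list meets $\mathsf N_\tau(\sigma^{-1}x)$. Given $\tau$, the law of the report is invariant under the permutations that fix $x$. These act transitively on $\mathsf N_\tau(x)$, so the law is uniform, as required.

We have $\ln s_\tau\le z_\tau+\ln(2+n\ln s)$. Lemma 2(b), applied to the variables $\ln k_\pi$, therefore gives random positive integers $k$ and $k^*$ such that $kk_\pi\le_1k^*$ for every $\pi$ and

$$\Phi(\ln k^*)\le\Phi(\ln k)+\int\Psi_n\,d\mu+\ln(2+n\ln s)+\varepsilon.$$

By (3),

$$\mathcal F_\pi\otimes\mathcal L(k)\preceq\mathcal L(k_\pi)\otimes\mathcal L(k)\preceq\mathcal L(k^*).$$

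The convex model $\Delta_t\circ\mathcal L(k^*)$ then mimics the convex hull of the union of these sets over $\pi$. That hull contains $\mathcal P^{\otimes n}\otimes\mathcal L(k)$. Hence

$$nC(\mathcal P)+\Phi(\ln k)\le\ln t+\Phi(\ln k^*),$$

and letting $\varepsilon\to0$ completes the proof of (4).

*Conclusion.* Neither $\Psi_n$ nor $\delta_n$ depends on $C$. By Proposition 1, $C_\alpha$ is itself a normalized admissible measure, and its $\mu$ is the point mass at $\alpha$. Thus (4) also gives $|nC_\alpha(\mathcal P)-\Psi_n(\alpha)|\le\delta_n$ for every $\alpha$. It follows that $|C(\mathcal P)-\int C_\alpha(\mathcal P)\,d\mu|\le2\delta_n/n$, which tends to zero. ∎

### *Complexity of All BMPT Models*

**Proposition 4** (classification). *A real-valued function $C$ on BMPT models is admissible if and only if*

$$C(\mathcal A)=\int_{[0,\infty]}C_\alpha(\mathcal A)\,d\mu(\alpha)\quad\text{for all }\mathcal A,$$

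*for some finite nonnegative Borel measure $\mu$. The measure $\mu$ is unique.*

*Proof.* Every such mixture is admissible by Proposition 1. Conversely, let $C$ be admissible and nonzero. We may take it to be normalized. Take $\mu$ from Proposition 2, which also gives uniqueness, and put $C'=\int C_\alpha\,d\mu$. Then $C=C'$ on polytopes.

Let $\mathcal A$ have $J$ categories, and let $0<\varepsilon<1/J$. For each $a\in\mathcal A$, the set $\{p:p\ge(1-\varepsilon)a\}$ is a neighborhood of $a$ in $\Delta_J$. Finitely many of these, with centers $a_1,\dots,a_s$, cover $\mathcal A$. Let $\mathcal P$ be the convex hull of the centers. Then $\mathcal A$ is contained in the polytope $\mathcal P_\varepsilon=(1-\varepsilon)\mathcal P+\varepsilon\Delta_J$.

Let $q$ attain $C_\alpha(\mathcal P)$, and put $q'=(1-J\varepsilon)q+\varepsilon\mathbf 1$. Regard $(1-\varepsilon)p+\varepsilon p'$ and $q'$ as the results of merging two blocks. By (1) and the merging inequality in the proof of Proposition 1, for $p\in\mathcal P$,

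$$M_\alpha\big((1-\varepsilon)p+\varepsilon p',q'\big)\ge\min\Big\{\frac{1-J\varepsilon}{1-\varepsilon}M_\alpha(p,q),\ M_\alpha(p',\mathbf 1)\Big\}\ge(1-J\varepsilon)e^{-C_\alpha(\mathcal P)}.$$

Integrating the resulting bound on $C_\alpha(\mathcal P_\varepsilon)$ gives

$$C(\mathcal A)\le C(\mathcal P_\varepsilon)\le C(\mathcal P)-\ln(1-J\varepsilon).$$

For a lower bound, take $m>s$ and the polytope $\mathcal R=\{w\in\Delta_m:w_i\le1/(m-s)\text{ for all }i\}$. The weights of a mixture $\sum_j\lambda_ja_j$ can be cut into $\sum_j\lceil\lambda_j(m-s)\rceil\le m$ pieces of size at most $1/(m-s)$. Hence $\mathcal P\preceq\mathcal R\circ\mathcal A$. By Proposition 3, $C(\mathcal R)\le C_\infty(\mathcal R)\le\ln(m/(m-s))$. Letting $m\to\infty$ gives $C(\mathcal P)\le C(\mathcal A)$.

The same two bounds hold for $C'$. Therefore $|C(\mathcal A)-C'(\mathcal A)|\le-\ln(1-J\varepsilon)$ for every small $\varepsilon$. ∎

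The clause on separate parameters in (A3) cannot be omitted. The dimension of a model, on which parameter counting rests, satisfies all the other requirements, but $\dim(\Delta_2\circ\Delta_2)=3$.

### *The Place of NML*

Call $C$ *fit-monotone* if $C(\mathcal A)\le C(\mathcal B)$ whenever the two models have the same categories and $\max_{a\in\mathcal A}a(y)\le\max_{b\in\mathcal B}b(y)$ for every $y$. This is the usual informal account of complexity: a model that fits every outcome at least as well is at least as complex.

**Proposition 5.** *(a) An admissible measure satisfies the bound in Proposition 1(a) if and only if it is a nonnegative multiple of a single $C_\alpha$.*

*(b) A real-valued function on models is fit-monotone, satisfies (A2) and is additive under $\otimes$ if and only if it is a nonnegative multiple of $C_{\rm NML}$.*

*Proof.* Sufficiency is clear in both parts, and we may disregard the zero measure.

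(a) Normalize $C$. Let $\mathcal A=\mathcal L(k)$ with $k$ nonconstant, and put $m=\lfloor e^{nC(\mathcal A)}\rfloor$. Join $\mathcal A^{\otimes n}$ and $\Delta_m$ by a root with a new parameter. The joined model contains both, so the assumed bound gives

$$\int\max\{nC_\alpha(\mathcal A),\ln m\}\,d\mu\le\ln2+nC(\mathcal A).$$

Divide by $n$ and let $n\to\infty$. We find that $C_\alpha(\mathcal A)$ is $\mu$-almost everywhere at most its mean $C(\mathcal A)$, and hence equal to it. Since $C_\alpha(\mathcal A)$ is strictly increasing in $\alpha$, $\mu$ is a point mass.

(b) Fit-monotonicity implies (A1). It also implies the rest of (A3), because $\mathcal A\otimes\mathcal B$ and $\mathcal A\circ\mathcal B$ have the same best fits. So Proposition 4 applies. Consider two lottery models with equally likely blocks, of sizes $(1,3)$ and $(2,2)$. Both have best fit $1/2$ at each of their four categories, so they have the same complexity. The second has $C_\alpha=\ln2$ for all $\alpha$. The first has $C_\alpha<\ln2$ unless $\alpha=\infty$. Hence $\mu$ is concentrated at $\infty$. ∎

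The bound in part (a) is the first inequality of Proposition 6 of Wu et al. (2010), for one observation.

### *Exact Mimicry of One Model by Another*

A *cascade* with $n$ layers of $\mathcal A$ and $h$ free layers is a model $\mathcal D_1\circ\dots\circ\mathcal D_{n+h}$ in which $n$ of the factors equal $\mathcal A$ and $h$ equal $\Delta_2$, in any order. The target $\mathcal B^{\otimes m}$ describes $m$ independent observations from $\mathcal B$, each with its own parameter values.

**Definition 4** (mimicry rate). *A number $\rho\ge0$ is achievable if, for every $\varepsilon>0$, some cascade with $n\ge1$ layers of $\mathcal A$ and at most $\varepsilon n$ free layers mimics $\mathcal B^{\otimes m}$ for some $m\ge\rho n$. The mimicry rate $R(\mathcal A,\mathcal B)$ is the supremum of the achievable numbers.*

No approximation is allowed here. Every distribution of the target must be reproduced exactly.

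**Proposition 6** (mimicry). *For all BMPT models $\mathcal A$ and $\mathcal B$,*

$$R(\mathcal A,\mathcal B)=\inf\Big\{\frac{C_\alpha(\mathcal A)}{C_\alpha(\mathcal B)}:\alpha\in[0,\infty],\ C_\alpha(\mathcal B)>0\Big\},$$

*where an empty infimum is $\infty$. If $\mathcal A$ contains two distributions with disjoint supports, the rate is unchanged when free layers are forbidden.*

*Proof.* If a cascade mimics $\mathcal B^{\otimes m}$, then

$$mC_\alpha(\mathcal B)\le nC_\alpha(\mathcal A)+h\ln2.\tag{5}$$

So the rate is at most the infimum. For the converse we combine Proposition 4 with a separation argument of the kind used by Fritz (2017).

*An asymptotic order.* Write $\mathcal A\succsim\mathcal B$ if, for every $\varepsilon>0$, some cascade with $n\ge1$ layers of $\mathcal A$ and at most $\varepsilon n$ free layers mimics $\mathcal B^{\otimes n}$. This relation has four properties.

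(i) If $\mathcal B\preceq\mathcal A$, then $\mathcal A\succsim\mathcal B$. Take $n=1$.

(ii) If $\mathcal A\succsim\mathcal B$, then $\mathcal A\otimes\mathcal F\succsim\mathcal B\otimes\mathcal F$. Indeed, replacing each layer $\mathcal A$ of a cascade $\mathcal D$ by $\mathcal A\otimes\mathcal F$ gives a model that contains $\mathcal D\otimes\mathcal F^{\otimes n}$.

(iii) The relation is transitive. Suppose a cascade $\mathcal D$ with $n$ layers of $\mathcal A$ mimics $\mathcal B^{\otimes n}$, and a cascade $\mathcal E=\mathcal E_1\circ\mathcal E_2\circ\cdots$ with $m$ layers of $\mathcal B$ mimics $\mathcal F^{\otimes m}$. Let them have at most $\varepsilon n$ and $\varepsilon m$ free layers. Running $n$ copies of $\mathcal E$ side by side shows that

$$\mathcal E^{\otimes n}\subseteq\mathcal E_1^{\otimes n}\circ\mathcal E_2^{\otimes n}\circ\cdots.$$

Replace each factor $\mathcal B^{\otimes n}$ by $\mathcal D$, and each factor $\Delta_2^{\otimes n}$ by $n$ free layers. The result mimics $\mathcal F^{\otimes nm}$. It has $nm$ layers of $\mathcal A$ and at most $2\varepsilon nm$ free layers.

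(iv) $\mathcal A\otimes\mathcal B\succsim\mathcal A\circ\mathcal B$. Take $n$ layers of $\mathcal A\otimes\mathcal B$. Let the $i$th copy of $\mathcal A\circ\mathcal B$ use the $\mathcal A$ component of layer $i$ and the $\mathcal B$ component of layer $i+1$. The last copy is completed by free layers, whose number does not depend on $n$.

It follows that every model $\mathcal G$ with at most $2^g$ categories satisfies

$$\Delta_2^{\otimes g}\succsim\Delta_{2^g}\succsim\mathcal G\succsim\Delta_1.\tag{6}$$

*Separation.* Suppose that $C_\alpha(\mathcal A)\ge C_\alpha(\mathcal B)$ for all $\alpha$. We show that $\mathcal A\succsim\mathcal B$.

Form the rational vector space with one basis vector $[\mathcal G]$ for each model. Let $\mathcal K$ be the cone generated by the differences $[\mathcal D]-[\mathcal E]$ with $\mathcal D\succsim\mathcal E$, together with the *product relations* $\pm([\mathcal D\otimes\mathcal E]-[\mathcal D]-[\mathcal E])$. Define

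$$\sigma(v)=\inf\{c\in\mathbb Q:c[\Delta_2]-v\in\mathcal K\}.$$

The product relations give $\pm[\Delta_1]\in\mathcal K$, so (6) shows that $\sigma(v)<\infty$. By (5), the linear extension of $C_\infty$ is nonnegative on $\mathcal K$, so $\sigma(v)>-\infty$. Thus $\sigma$ is a real-valued sublinear function over $\mathbb Q$.

Put $v_0=[\mathcal B]-[\mathcal A]$. The Hahn–Banach theorem gives a $\mathbb Q$-linear real function $\psi\le\sigma$ with $\psi(v_0)=\sigma(v_0)$. For $v\in\mathcal K$ we have $\sigma(-v)\le0$, so $\psi(v)\ge0$. By (i), (iv) and the product relations, $\mathcal G\mapsto\psi([\mathcal G])$ is admissible. (A single distribution and $\Delta_1$ mimic each other, so both receive the value zero.) By Proposition 4, it is a mixture of the $C_\alpha$. Hence $\sigma(v_0)=\psi(v_0)\le0$.

*Recovering a cascade.* For each rational $c>0$ we now have $c[\Delta_2]+[\mathcal A]-[\mathcal B]\in\mathcal K$. Clearing denominators gives positive integers $n$ and $h=cn$ such that

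$$h[\Delta_2]+n[\mathcal A]-n[\mathcal B]=\sum_i([\mathcal D_i]-[\mathcal E_i]),\qquad\mathcal D_i\succsim\mathcal E_i,$$

up to an integer combination of product relations. Put $\mathcal D=\bigotimes_i\mathcal D_i$, $\mathcal E=\bigotimes_i\mathcal E_i$ and $\mathcal X=\Delta_2^{\otimes h}\otimes\mathcal A^{\otimes n}$. Then $\mathcal D\succsim\mathcal E$ by (ii) and (iii).

Models form a commutative monoid under $\otimes$. The last display says that $\mathcal X\otimes\mathcal E$ and $\mathcal B^{\otimes n}\otimes\mathcal D$ are equal in its group completion. That is, they become equal after multiplication by some model $\mathcal F$. With $\mathcal G=\mathcal E\otimes\mathcal F$ we obtain

$$\mathcal X\otimes\mathcal G\succsim\mathcal B^{\otimes n}\otimes\mathcal G.$$

Apply this $m$ times with the same $\mathcal G$, and then use (6):

$$\Delta_2^{\otimes(hm+g)}\otimes\mathcal A^{\otimes nm}\succsim\mathcal X^{\otimes m}\otimes\mathcal G\succsim\mathcal B^{\otimes nm}\otimes\mathcal G\succsim\mathcal B^{\otimes nm}.$$

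The model on the left is contained in a cascade with $nm$ layers of $\mathcal A$ and $hm+g$ free layers. Their ratio $c+g/(nm)$ can be made arbitrarily small. Substituting this cascade for each layer in the definition of $\succsim$ proves that $\mathcal A\succsim\mathcal B$.

*The rate.* Let $j/l$ be a positive rational not exceeding the infimum. Then $C_\alpha(\mathcal A^{\otimes l})\ge C_\alpha(\mathcal B^{\otimes j})$ for all $\alpha$, so $\mathcal A^{\otimes l}\succsim\mathcal B^{\otimes j}$. Since $\mathcal A^{\otimes l}\subseteq\mathcal A^{\circ l}$, the rate $j/l$ is achievable. The rate 0 is always achievable. This proves the formula.

Finally, suppose two members of $\mathcal A$ have disjoint supports. Combine the categories into the support of the first and its complement. The image of $\mathcal A$ is connected and contains both endpoints of $\Delta_2$, so it equals $\Delta_2$. Each free layer can then be replaced by a layer of $\mathcal A$, which increases $n$ by a factor of at most $1+\varepsilon$. ∎

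Taking $\mathcal B=\Delta_2$ gives the rate $C_0(\mathcal A)/\ln2$, as in Shannon (1956). Taking $\mathcal A=\Delta_2$ gives $\ln2/C_{\rm NML}(\mathcal B)$, as in Cubitt et al. (2011).

In general, Propositions 4 and 6 show that $R(\mathcal A,\mathcal B)\ge1$ exactly when every admissible measure rates $\mathcal A$ at least as complex as $\mathcal B$. A larger NML complexity alone is not enough. For example, the lottery model with equally likely blocks of sizes 1 and 5 has $C_{\rm NML}=\ln3$. Yet it mimics $\Delta_2$ at rate zero, because its $C_0$ is zero.

## Large-Sample Issues

In applications, NML complexity is often replaced by the Fisher information approximation (FIA),

$$C_{\rm FIA}(N)=\frac S2\ln\frac N{2\pi}+\ln\int\sqrt{|I(\theta)|}\,d\theta,$$

where $S$ is the number of parameters and $I$ is the Fisher information of one observation. The integral carries the effect of functional form (Myung, Balasubramanian & Pitt, 2000). Definition 1 mentions neither parameter counts nor Fisher information, but it forces both terms.

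Put $\gamma(\alpha)=\ln\alpha/(\alpha-1)$, with $\gamma(0)=\infty$, $\gamma(1)=1$ and $\gamma(\infty)=0$.

**Proposition 7.** *Let $C=\int C_\alpha\,d\mu$ be admissible, and let $\kappa$ be the total mass of $\mu$. Let $\mathcal A$ be given by a tree with $S\ge1$ parameters that is identified outside a set of measure zero. Then*

$$\lim_{N\to\infty}\big[C(\mathcal A^{(N)})-\kappa\,C_{\rm FIA}(N)\big]=-\frac S2\int\gamma\,d\mu\ \in[-\infty,0].$$

*The limit is zero if and only if $C=\kappa C_{\rm NML}$.*

*Proof.* Let $f_N(\alpha)=C_\alpha(\mathcal A^{(N)})-C_{\rm FIA}(N)$. By Lemma 3, $f_N(\alpha)\to-S\gamma(\alpha)/2$ for every $\alpha$. By the same lemma and monotonicity in $\alpha$, there is a constant $c$ such that

$$S\ln\min(\alpha,1/2)-c\le f_N(\alpha)\le c.$$

For $\alpha<1$ we have $\gamma(\alpha)\ge\ln(1/\alpha)$. So if $\int\gamma\,d\mu<\infty$, dominated convergence applies. Otherwise Fatou's lemma, applied to $c-f_N$, gives the limit $-\infty$. The last statement holds because $\gamma$ vanishes only at $\infty$. ∎

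Whenever $\int\gamma\,d\mu$ is finite and $\kappa>0$, two identified models with equally many parameters and different Fisher integrals are therefore eventually ranked as FIA ranks them. The same is not claimed when the integral is infinite, as it is for $C_0$.

## Conclusions

The laws that Wu et al. (2010) established for MDL complexity come close to defining it. Nesting, combining and attaching leave only the mixtures of Rényi capacities. Their bound for attaching different trees leaves a single order, and monotonicity in best fits leaves NML alone, up to scale. For identified models, the Fisher information term is shared by all admissible measures whose constant per parameter is finite.

The classification also connects complexity with mimicry. When all admissible measures agree that one model is at least as complex as another, layered copies of the first reproduce independent copies of the second exactly, at an asymptotic rate of at least one. When they disagree, the least favorable order determines the rate. The proof gives no bound on the number of layers needed to approach this rate. It also leaves open the rate when a layer's parameters may not depend on earlier responses.

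## Appendix: Three Lemmas

Lemma 1 gives the rules of mimicry. Lemma 2 constructs the auxiliary lotteries for Proposition 3. Lemma 3 is used only in Proposition 7.

**Lemma 1.** *The relation $\preceq$ is transitive, and $\mathcal A\preceq\mathcal B$ holds whenever $\mathcal A\subseteq f\mathcal B$. Moreover:*

*(a) If $\mathcal A\preceq\mathcal B$ and $\mathcal A'\preceq\mathcal B'$, then $\mathcal A\otimes\mathcal A'\preceq\mathcal B\otimes\mathcal B'$ and $\mathcal A\circ\mathcal A'\preceq\mathcal B\circ\mathcal B'$.*

*(b) A convex set that mimics $\mathcal A$ also mimics its convex hull.*

*(c) If $\mathcal B$ mimics each of $t$ sets on the same categories, then $\Delta_t\circ\mathcal B$ mimics their union.*

*(d) If $\mathcal A\preceq\mathcal B$ are models and $C$ is admissible, then $C(\mathcal A)\le C(\mathcal B)$.*

*Proof.* When $\mathcal A\subseteq f\mathcal B$, use a root with one outcome. For transitivity, draw the two roots independently and use the second construction to reproduce each $b_\omega$ of the first.

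For (a), again use independent roots. For $\otimes$, run the two constructions side by side. For $\circ$, let the first stage report $y$, and then run the second construction for the conditional law that the target prescribes at $y$.

For (b), take the corresponding mixture of the members $b_\omega$ for each $\omega$. For (c), draw all $t$ roots independently and let $\Delta_t$ report which construction is used. For (d), $C(\mathcal A)\le C(\{q\}\circ\mathcal B)=C(\mathcal B)$. ∎

**Lemma 2.** *Let $Z_1,\dots,Z_t$ take finitely many values. Put $\Psi(r)=\max_iK_r(Z_i)$, and let $\varepsilon>0$.*

*(a) There are a finitely valued $X$, independent of the $Z_i$ and with $e^X$ a positive integer, and a function $i(\cdot)$, such that $Y=X+Z_{i(X)}$ satisfies*

$$\Psi(r)-\varepsilon\le K_r(Y)-K_r(X)\le\Psi(r)\quad\text{for all }r\in[-\infty,\infty].$$

*(b) If each $e^{Z_i}$ is a positive integer, there are finitely valued positive integers $k$ and $k^*$, with $k$ independent of the $Z_i$, such that $ke^{Z_i}\le_1k^*$ for all $i$ and*

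$$K_r(\ln k^*)\le K_r(\ln k)+\Psi(r)+\varepsilon\quad\text{for all }r\in[-\infty,\infty].$$

*Proof.* (a) Let $|Z_i|\le B$. Choose

$$-\infty=r_0<r_1<\dots<r_m<r_{m+1}=\infty,\qquad m\ge2,\quad r_1<0,$$

so that every $K_r(Z_i)$ oscillates by at most $\varepsilon/8$ on each $[r_j,r_{j+1}]$. Let $\delta$ be the smallest gap. For $T\ge2B$ with $e^T$ an integer, put

$$P(X=jT)\propto\exp\{-T(r_1+\dots+r_j)\},\qquad j=0,\dots,m.$$

When $X=jT$, choose an index $i_j$ that maximizes $K_{r_j}(Z_i)$.

By continuity it suffices to treat a finite $r\ne0$, say $r\in[r_j,r_{j+1}]$. Direct calculation gives $K_r(Y)-K_r(X)=K_r(W)$, where $W$ takes the value $K_r(Z_{i_l})$ with probability

$$v_l\propto\exp\Big\{T\sum_{1\le j'\le l}(r-r_{j'})\Big\}.$$

Since $W\le\Psi(r)$, the upper bound follows.

If $|l-j|\le1$, then $K_r(Z_{i_l})\ge\Psi(r)-\varepsilon/2$ by the choice of the grid. Let $F$ be the event $|l-j|\ge2$, and let $\eta$ be its probability under $v$. For each such $l$ we have $v_l/v_j\le e^{-T\delta}$. If $r<r_1$, this improves by the factor $e^{-T(r_1-r)}$. Since $T\ge2B$, in every case

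$$\eta\,e^{2B\max(-r,0)}\le\eta_0,\qquad\eta_0=m\,e^{-T\delta+2B|r_1|}.$$

Now $W\ge\Psi(r)-\varepsilon/2-2B1_F$. For $r>0$, Jensen's inequality gives $K_r(-2B1_F)\ge-2B\eta$. For $r<0$,

$$K_r(-2B1_F)=-\frac1{|r|}\ln\big(1+\eta(e^{2B|r|}-1)\big)\ge-2B\eta\,e^{2B|r|}.$$

Thus $K_r(W)\ge\Psi(r)-\varepsilon/2-2B\eta_0$ for all $r$. A large $T$ gives the lower bound.

(b) Apply (a) with some positive $\varepsilon'\le\varepsilon/4$ for which $e^{\varepsilon'}$ is rational. Then $K_r(X+Z_i)<K_r(Y+2\varepsilon')$ for all $r$ and $i$. For each $i$, (F2) supplies a variable $U_i$. Adding an independent variable preserves $\le_1$, so the independent sum $U=\sum_iU_i$ works for every $i$.

Round $U$ down to a multiple $U'$ of $\varepsilon'$. Then

$$X+Z_i+U'\le_1Y+U'+4\varepsilon'\quad\text{for all }i.$$

Let $k$ and $k^*$ be $e^{X+U'}$ and $e^{Y+U'+4\varepsilon'}$, both multiplied by a common denominator. The upper bound in (a) gives the required inequality for $K_r$. ∎

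The limit in the last lemma is due to Rissanen (1996) for $\alpha=\infty$ and to Clarke and Barron (1994) for $\alpha=1$, under regularity conditions. Yagli, Altuğ and Verdú (2018) proved it for $1<\alpha<\infty$ in the saturated model. We include a proof because BMPT models need not meet those conditions, and because a bound near $\alpha=0$ is needed.

**Lemma 3.** *Under the assumptions of Proposition 7, $f_N(\alpha)=C_\alpha(\mathcal A^{(N)})-C_{\rm FIA}(N)$ converges to $-S\gamma(\alpha)/2$ for every $\alpha\in[0,\infty]$. There is a constant $c$ such that $f_N(\alpha)\ge S\ln\alpha-c$ for all $N$ and all $0<\alpha\le1/2$.*

*Proof.* Put $\theta_s=\sin^2\phi_s$, with $\phi\in\Omega=[0,\pi/2]^S$. Drop the categories whose probability is identically zero. The remaining $J$ probabilities $p_j$ are positive in the interior of $\Omega$. Each $\sqrt{p_j}$ is the Euclidean norm of a vector of trigonometric monomials, so it is Lipschitz. Hence $I(\phi)$ is bounded, and the integral $V=\int\sqrt{|I|}$, which does not depend on the coordinates, is finite.

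The determinant $|I|$ is analytic in the interior. It is not identically zero, since otherwise the constant rank theorem and Fubini's theorem would contradict identification. So the set $\Omega_0$ of interior points with $|I|>0$ is open and has full measure.

Write $P_\phi=p(\phi)^{\otimes N}$, $L_N(h)=P_{\phi+h/\sqrt N}/P_\phi$ and $\xi_N=\sqrt N(\hat p-p(\phi))$, where $\hat p$ is the vector of observed proportions. With $D$ denoting Kullback–Leibler divergence,

$$\ln L_N(h)=\sqrt N\sum_j\xi_{N,j}\ln\frac{p_j(\phi+h/\sqrt N)}{p_j(\phi)}-N\,D\big(p(\phi)\,\|\,p(\phi+h/\sqrt N)\big).\tag{7}$$

Let $\phi=\phi_N$ converge to a point of $\Omega_0$. By Taylor's theorem and the central limit theorem, (7) converges in law under $P_\phi$, uniformly on bounded sets of $h$, to $h'I^{1/2}\zeta-h'Ih/2$, where $\zeta$ is standard normal. The maximum of this limit is $|\zeta|^2/2$. Suprema of $L_N$ over bounded sets are uniformly integrable, because $\xi_N$ has bounded exponential moments.

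For $E\subseteq\Omega$, put $\Sigma_N(E)=\sum_x\sup_{\phi\in E}P_\phi(x)$, where $x$ runs over samples.

*Small cubes.* We show that $\Sigma_N(E)\le b$, for a constant $b$, when $N$ is large and $E$ is any cube of side at most $N^{-1/2}$. A multinomial probability equals $\prod_j{\rm Poi}(n_j\mid Np_j)/{\rm Poi}(N\mid N)$. On $E$, each $\sqrt{Np_j}$ varies by at most a constant $B$. Since $\sum_n|\partial_\lambda{\rm Poi}(n\mid\lambda)|\le\lambda^{-1/2}$, we have $\sum_n\sup_E{\rm Poi}(n\mid Np_j)\le1+2B$.

One category has $Np_j\ge N/(2J)$ throughout $E$, so its Poisson factor is at most $\sqrt{2J/N}$. Also ${\rm Poi}(N\mid N)\ge1/(e\sqrt N)$. Summing over the other counts gives the claim with $b=e\sqrt{2J}(1+2B)^{J-1}$.

*Upper bound for $\alpha=\infty$.* Fix $\eta>0$. Choose a finite union $\Gamma\subset\Omega_0$ of closed grid cubes whose complement in $\Omega$ has volume at most $\eta$. Then

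$$\Sigma_N(\Omega\setminus\Gamma)\le(b\eta+o(1))N^{S/2}.\tag{8}$$

Cover $\Gamma$ by grid cubes of side $R/\sqrt N$. Each contributes $E\sup_{h\in[0,R]^S}L_N(h)$. Uniformly over these cubes, this differs by $o(1)$ from

$$(2\pi)^{-S/2}\int\sup_{h\in[0,R]^S}e^{-|z-I^{1/2}h|^2/2}\,dz=(2\pi)^{-S/2}R^S\big(\sqrt{|I|}+O(1/R)\big).$$

Sum over the cubes, and let $N\to\infty$, then $R\to\infty$, then $\eta\to0$. The result is

$$\Sigma_N(\Omega)\le(V+o(1))(N/2\pi)^{S/2}.$$

*Upper bound for $\alpha<\infty$.* Let $\alpha>0$, and let $q=\sup_\phi P_\phi/\Sigma_N(\Omega)$ be the NML distribution. For $\phi\in\Gamma$, $R\ge1$ and large $N$,

$$\Sigma_N(\Omega)\,q/P_\phi\ge\min\Big\{R,\ \sup_{|h|\le R}L_N(h)\Big\}\ge1.$$

The power mean of order $1-\alpha$ of $e^{|\zeta|^2/2}$ is $e^{S\gamma(\alpha)/2}$. Letting $N\to\infty$ and then $R\to\infty$, we obtain

$$\liminf_N\ \Sigma_N(\Omega)\inf_{\phi\in\Gamma}M_\alpha(P_\phi,q)\ge e^{S\gamma(\alpha)/2}.$$

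This bounds the capacity of the part indexed by $\Gamma$. The rest is bounded by (8), since $C_\alpha\le C_\infty$. Proposition 1(b) and $\eta\to0$ give $\limsup f_N(\alpha)\le-S\gamma(\alpha)/2$. The case $\alpha=0$ follows by monotonicity.

*Lower bound.* Now let $\Gamma\subset\Omega_0$ be a compact set on which $p$ is injective, with $V_\Gamma=\int_\Gamma\sqrt{|I|}$ close to $V$. Put $\rho=1_\Gamma\sqrt{|I|}/V_\Gamma$. Let $\alpha\notin\{0,1,\infty\}$ and $r=r(\alpha)$. Averaging over $\rho$ and applying Hölder's inequality gives Sibson's (1969) bound

$$C_\alpha(\mathcal A^{(N)})\ge\frac1r\ln\sum_x\Big(\int\rho(\phi)P_\phi(x)^\alpha d\phi\Big)^{1/\alpha}=\frac S2\ln N+\frac1r\ln\int\rho(\phi)\,E_\phi H_N^{-r}\,d\phi,\tag{9}$$

where $H_N=\int\rho(\phi+h/\sqrt N)L_N(h)^\alpha\,dh$.

Because $p$ is an immersion on $\Omega_0$ and injective on $\Gamma$, we have $|p(\phi)-p(\phi')|\ge c_0|\phi-\phi'|$ on $\Gamma$. By (7) and Pinsker's inequality, $\ln L_N(h)\le c_1|\xi_N||h|-c_2|h|^2$ wherever the integrand of $H_N$ is nonzero. Take almost surely convergent versions of $\xi_N$ and apply dominated convergence. At each Lebesgue density point of $\Gamma$, $H_N$ converges in law to

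$$H=V_\Gamma^{-1}(2\pi/\alpha)^{S/2}e^{\alpha|\zeta|^2/2},$$

and a Gaussian integral gives

$$\frac1r\ln EH^{-r}=\ln V_\Gamma-\frac S2\ln2\pi-\frac S2\gamma(\alpha).$$

For $\alpha>1$ we have $r>0$, and Fatou's lemma in (9) gives the desired lower bound with $V_\Gamma$ in place of $V$.

For $\alpha<1$ we need uniform integrability. The function $\beta\mapsto1-\sum_jp_j(\phi')^\beta p_j(\phi)^{1-\beta}$ is concave and vanishes at 0 and 1. At $\beta=1/2$ it is at least a constant times $|\phi-\phi'|^2$ on $\Gamma$. Hence

$$E_\phi L_N(h)^\beta\le\exp\{-c_3\beta(1-\beta)|h|^2\},\qquad0<\beta<1.$$

For $1\le s<1/\alpha$, Minkowski's integral inequality now gives

$$(E_\phi H_N^s)^{1/s}\le c_4\big(\alpha(1-\alpha s)\big)^{-S/2},\tag{10}$$

with $c_4$ independent of $\phi\in\Gamma$, $N$, $\alpha$ and $s$. Since $-r=1/\alpha-1$, we can choose $s>-r$. The integral in (9) therefore converges to $EH^{-r}$.

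Letting $V_\Gamma\to V$ proves $\liminf f_N(\alpha)\ge-S\gamma(\alpha)/2$. The orders 1 and $\infty$ follow by monotonicity from below. Finally, for $\alpha\le1/2$, fix one $\Gamma$ and take $s=-r\ge1$ in (10). The right side becomes $c_4\alpha^{-S}$, and (9) gives $f_N(\alpha)\ge S\ln\alpha-c$. ∎
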